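\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}
\usepackage[letterpaper, margin=2.5cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Err}{Err}

\title{Functional Estimation with a Continuous Latent Variable:\\ The Label-Fixing Condition Determines the Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous latent variable measured by three conditionally independent proxies has no intrinsic scale. Its labels are fixed by assuming that one proxy is centered at it, in mean, in median, in mode, or in some other sense. We show that this choice determines the rate at which functionals of the full-data law can be estimated. Under a quantile or mode condition and mild regularity, no target that is sensitive to the labels has an influence function or can be estimated at rate $n^{-1/2}$. This applies to the mean of the latent variable and to the slope of a probit regression on it. With Gaussian proxies, no polynomial rate is attainable. We then find the exact minimax rate for a general centering loss, in a smooth model in which all three measurement laws are unknown. If the other two proxies have degree of ill-posedness $\gamma$, the rate is $n^{-1/2}$ if and only if the derivative of the loss is locally in the Sobolev space of order $\gamma$.
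\end{abstract}

\section{Introduction}

Earnings, dietary intake and cognitive skill are examples of continuous quantities that are usually seen only through error-prone measurements, or proxies. When the error distributions are unknown, proxies can determine a latent variable at best up to a relabeling of its values. An additional assumption is needed before its mean, or a regression coefficient on it, is defined.

The main nonparametric approach to such problems uses three conditionally independent proxies. It goes back to \citet{kruskal} for finite latent variables; see also \citet{allman}. For continuous latent variables, \citet{hs} fix the labels by requiring that a known functional $M$ of the conditional law of one proxy equal the latent value. A principal attraction of their framework is that $M$ may be the median, another quantile, or the mode. This accommodates errors with nonzero conditional mean, such as those found in validation studies of reported earnings \citep{bollinger}. Hu and Schennach also propose a sieve likelihood estimator, and obtain $\sqrt n$-asymptotic normality of its parametric part under high-level conditions that presuppose positive information.

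Explicit influence functions have recently been derived for finite latent variables \citep{zhou, guob, egami, guoa}. In particular, \citet{guoa} include a general label-fixing functional among their identifying assumptions, construct proxy-based weights when the latent support is finite, and leave the continuous case open. The functional $M$ does not appear in their influence functions. This is natural, since a known finite set of labels admits no small relabelings. A continuum of labels does, and one may ask what it costs to estimate the labels.

Several related problems have been studied. \citet{escanciano} shows that distribution functions and quantiles of unobserved heterogeneity often have infinite efficiency bounds, and \citet{chamberlain} shows that a median restriction gives zero information in binary choice. Minimax rates for linear functionals under additive noise of known law are well understood \citep{butucea, dattner}, and \citet{sohl} obtain $\sqrt n$ limits when the functional has enough Sobolev smoothness. Our targets, in contrast, may be as smooth as the mean of the latent variable. The irregularity comes from the assumption that defines its scale, and the measurement laws are neither known nor additive.

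We determine how the rate of estimation depends on $M$. First, under a quantile or mode condition the information for every label-sensitive target is zero (Theorem~\ref{thm:zero}). This remains true in the semiparametric regression setting of \citet{hs} (Example~\ref{ex:probit}). It also shows that the influence functions of \citet{guoa} have no continuous counterpart under these conditions. Second, for a functional $M$ defined by a general loss, we give an explicit lower bound on the rate (Theorem~\ref{thm:lower}). With Gaussian proxies it excludes every polynomial rate unless the loss is infinitely differentiable (Corollary~\ref{cor:smooth}). Third, we construct an estimator that attains the bound in a sufficiently smooth model without knowledge of any measurement law (Theorems~\ref{thm:upper} and~\ref{thm:minimax}).

Our lower bounds use two-point arguments in the manner of \citet{donoho}. The estimator smooths the loss before correcting for measurement error, as \citet{wang} do in quantile regression. Its analysis uses the conditional mean of a proxy as an auxiliary label, as in \citet{evdokimov}, together with a nonadditive form of the argument of \citet{kotlarski}. No identification theorem is used as an input.

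Section~\ref{sec:prelim} introduces the model and the rate. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:est} gives the estimator and the minimax theorem. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

Let $H$ be a bounded scalar latent variable with density $f$. We observe $n$ independent copies of $(W_1,W_2,W_3)$ and write $V=(W_2,W_3)$. The full-data law $P$ is the law of $(H,W_1,V)$, and the observed-data law is that of $(W_1,V)$.

\begin{assumption}\label{as:ci}
The proxies $W_1,W_2,W_3$ are mutually independent given $H$. The proxy $W_1$ is real-valued, with conditional density $q(w\mid h)$.
\end{assumption}

Write $\br t=(1+t^2)^{1/2}$, and let $\tilde b$ be the unitary Fourier transform of $b$. For $a\in\R$, the Sobolev space $S^a$ has norm given by $\|b\|_a^2=\int\br t^{2a}|\tilde b(t)|^2dt$. We use the same notation for Sobolev spaces on intervals and strips. The pairing of a distribution with a function is $\br{\cdot,\cdot}$. The $C^k$ norm is the largest supremum norm of a derivative of order at most $k$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. We use freely that multiplication by sufficiently smooth functions, and composition with sufficiently smooth diffeomorphisms, are bounded operations on $S^a$.

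\subsection{Label-Fixing Functionals}

Fix $\eta>0$ and a compact interval $\cJ\supset[-1-3\eta,1+3\eta]$. A \emph{loss} is a real distribution $\ell$ on $\R$ that is locally in $S^{-1}$, is infinitely differentiable outside $[-\eta,\eta]$, and whose \emph{score} $\rho=\ell'$ is not constant on $(-\eta,\eta)$. Define
\[
\cL(h,m)=\int\ell(w-m)\,q(w\mid h)\,dw,\qquad M\{q(\cdot\mid h)\}=\arg\min_{m\in\cJ}\cL(h,m),
\]
where the integral is read as a pairing when necessary.

\begin{assumption}\label{as:label}
$M\{q(\cdot\mid h)\}=h$ for every $h$ in the support of $H$.
\end{assumption}

\begin{example}\label{ex:losses}
The loss $x^2$ gives the mean, $x(\tau-\mathbb I\{x<0\})$ gives the $\tau$-quantile, and $x^2|\tau-\mathbb I\{x<0\}|$ gives the $\tau$-expectile. Minus the Dirac mass at zero gives the mode. Huber's loss and the losses $|x|^p$, $p\ge1$, are also covered.
\end{example}

Since $\ell$ is locally in $S^{-1}$, functions $b$ supported in a fixed compact set satisfy
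\begin{equation}\label{eq:loss}
\big\|m\mapsto\br{\ell(\cdot-m),b}\big\|_{C^k(\cJ)}\lesssim\|b\|_{k+1}.
\end{equation}
Fix a nonnegative $\chi\in C_c^\infty(-2\eta,2\eta)$ that equals one near $[-\eta,\eta]$, and put $\rho_0=\chi\rho$. Then $\rho_0\in S^{-2}$ and $\rho-\rho_0$ is smooth. For an integer $s\ge3$ and a real number $\gamma>0$, define $R_n=R_n(s,\gamma)>0$ by
\begin{equation}\label{eq:rate}
R_n^2=\frac1n+\int|\tilde\rho_0(t)|^2\min\Big\{\frac{\br t^{2\gamma}}{n},\ \br t^{-2s}\Big\}\,dt .
\end{equation}
Below, $s$ is the smoothness of $q$ and $\gamma$ is the degree of ill-posedness of $V$. The order of $R_n$ does not depend on $\chi$. By dominated and monotone convergence,
\begin{equation}\label{eq:limit}
R_n\to0,\qquad nR_n^2\uparrow1+\|\rho_0\|_\gamma^2\in[1,\infty].
\end{equation}

\subsection{Influence Functions and Minimax Error}

We call a path $\{P_\epsilon\}$ \emph{differentiable with score} $S$ if its observed-data likelihood ratio with respect to $P_0$ is $1+\epsilon S+o(\epsilon)$ in $L^2(P_0)$. Such a path is differentiable in quadratic mean, with Fisher information $\E_0S^2$. An observed-data influence function for $\psi$ is a square-integrable function $\varphi$ of the observed data. It must satisfy $\frac{d}{d\epsilon}\psi(P_\epsilon)|_{\epsilon=0}=\E_0[\varphi S]$ along every such path in the model.

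For a set $\cN$ of full-data laws, let
\[
\Err_n(\cN,x)=\inf_{\hat\psi}\sup_{P\in\cN}P\big(|\hat\psi-\psi(P)|\ge x\big).
\]
Suppose the observed-data laws of $P,P'\in\cN$ have $\chi^2$-divergence at most $1/(2n)$. Their $n$-fold products are then within total variation distance $\frac12(e^{1/2}-1)^{1/2}<\frac12$. The two-point inequality \citep[Chapter 2]{tsybakov} therefore gives
\begin{equation}\label{eq:lecam}
\Err_n\big(\cN,\tfrac12|\psi(P)-\psi(P')|\big)\ge\tfrac14 .
\end{equation}

\section{Lower Bounds}\label{sec:lower}

The bounds of this section are local. They hold in a small family of laws around a given law, and hence in every model containing that family. They remain valid if $V$ includes further observed variables, provided $W_1$ is independent of $V$ given $H$.

\begin{definition}[Regular law]
A law $P_0$ satisfying Assumptions~\ref{as:ci}--\ref{as:label} is regular if $H\in[-1,1]$, $\cL\in C^\infty([-1,1]\times\cJ)$, and for some $c>0$ and all $|h|\le1$,
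\[
q(w\mid h)\ge c\quad(|w|\le1+3\eta),\qquad \cL(h,m)-\cL(h,h)\ge c(m-h)^2\quad(m\in\cJ).
\]
\end{definition}

\begin{definition}[Relabeling neighborhood]
Fix a regular law $P_0$, a direction $\xi\in C_c^\infty(\R)$, an integer $s\ge3$, and a radius $r>0$ with $r\|\xi'\|_\infty<1$. Consider all steps $|\epsilon|\le r$ and conditional densities $q_1$ such that
\[
\|q_1-q\|_{S^s((-1,1)\times\R)}\le r,\qquad M\{q_1(\cdot\mid h)\}=h+\epsilon\xi(h)\quad(|h|\le1).
\]
For each such pair, draw $(H_0,V)$ from $P_0$, draw $W_1$ from $q_1(\cdot\mid H_0)$, and set $H=H_0+\epsilon\xi(H_0)$. The resulting full-data laws form the relabeling neighborhood $\cN$.
\end{definition}

Every law in $\cN$ satisfies Assumptions~\ref{as:ci}--\ref{as:label}. The law of $(H,V)$ is known up to the single number $\epsilon$, and any completeness property of $W_2$ or $W_3$ is preserved.

\begin{definition}[Label-sensitive target]
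A functional $\psi$ of the law of $(H,V)$ is sensitive to $\xi$ at $P_0$ if its value at the $P_0$-law of $(H+\epsilon\xi(H),V)$ has a nonzero derivative $\dot\psi$ at $\epsilon=0$.
\end{definition}

\subsection{Quantile and Mode Conditions}

Our first result requires no smoothness of $f$ or of the law of $V$ given $H$. It requires only that $V$ not locate $H$ too precisely.

\begin{thm}\label{thm:zero}
Let $M$ be a quantile or the mode, let $P_0$ be regular, and let $\psi$ be sensitive to $\xi$. Suppose $H$ has a conditional density $p(h\mid V)$ with $\E_0\,p(H\mid V)<\infty$. Then the following hold for every $s$ and $r$.
\begin{enumerate}
\item[(i)] $\cN$ contains differentiable paths through $P_0$ of arbitrarily small Fisher information along which $\psi$ has derivative $\dot\psi$. In particular, $\psi$ has no observed-data influence function.
\item[(ii)] $\liminf_n\Err_n(\cN,Kn^{-1/2})\ge1/4$ for every $K>0$.
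\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:zero} and uses the construction in Appendix~\ref{app:relabel}. The idea is that a median can be moved by transferring probability across it within a very narrow band. An observer who does not know $H$ cannot locate this band, so the mass added and the mass removed nearly cancel in the observed-data law. The condition on $p(h\mid V)$ holds, for example, if $V$ is bounded and $(H,V)$ has a bounded density.

\subsection{General Label-Fixing Conditions}

To obtain a rate, we quantify how much $V$ smooths functions of $H$.

\begin{definition}[Smoothing proxies]
The proxies are $\gamma$-smoothing along $\xi$ at $P_0$ if
\[
\big\|h\mapsto\xi(h)f(h)\,\E_0[\varphi(V)\mid H=h]\big\|_\gamma\lesssim\{\E_0\varphi(V)^2\}^{1/2}\quad\text{for all }\varphi,
\]
where the function on the left is extended by zero to $\R$.
\end{definition}

\begin{thm}\label{thm:lower}
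Let $\ell$ be any loss and let $P_0$ be regular. Suppose $\psi$ is sensitive to $\xi$ and the proxies are $\gamma$-smoothing along $\xi$. Then for every $s$ and $r$ there is $c>0$ such that
\[
\liminf_n\Err_n\big(\cN,\,cR_n(s,\gamma)\big)\ge\tfrac14 .
\]
\end{thm}

\begin{corollary}\label{cor:smooth}
Suppose the hypotheses of Theorem~\ref{thm:lower} hold for every $\gamma$, and $\ell$ is not infinitely differentiable. Then $\limsup_n\Err_n(\cN,n^{-a})\ge1/4$ for every $a>0$.
\end{corollary}

Appendix~\ref{app:lower} proves both statements.

\begin{example}\label{ex:mean}
Let $W_i=H+e_i$ with independent standard normal errors, and let $f\in C_c^\infty(\R)$ be supported in $[-1,1]$. This law is regular for the mean, the median and the mode. Each derivative $\partial_h^jp(v\mid h)$ is bounded by $Ce^{C|v|}p(v)$, uniformly in $|h|\le1$. By the Cauchy--Schwarz inequality, the proxies are therefore $\gamma$-smoothing for every $\gamma$ and $\xi$.

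Take $\psi=\E[H]$ and $\xi=1$ on $[-1,1]$. If $W_1$ is assumed to be centered in mean, its sample average estimates $\psi$ at rate $n^{-1/2}$. If it is only assumed to be centered in median or in mode, no estimator has a polynomial rate over $\cN$, however large $s$ is.
\end{example}

\begin{example}\label{ex:probit}
Keep $f,W_1,W_2$ from Example~\ref{ex:mean}, and let $W_3$ be binary with $P(W_3=1\mid H)=\Phi(\theta_0+\theta_1H)$ and $\theta_1\ne0$. Consider a semiparametric model of the kind studied by \citet{hs}. The probit form is known and $W_1$ is centered in median or in mode. The laws of $W_1$ and $W_2$ given $H$, and the law and support of $H$, are otherwise unknown.

Take $\xi(h)=h$ on $[-1,1]$. Every law in $\cN$ is again a probit model, with slope $\theta_1/(1+\epsilon)$. Hence $\theta_1$ has zero information and cannot be estimated at any polynomial rate.

Requiring completeness of $W_1$ does not change this conclusion. The alternatives in our proofs agree with the Gaussian density $q$ for $|w|>1+3\eta$, and a Gaussian convolution is determined by its values on that set, by analyticity.
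\end{example}

\section{Estimation}\label{sec:est}

We now show that $R_n$ is attainable. Let $g\in C^\infty(\R)$, let $Y$ be a known function of $W_3$, and consider
\[
\psi=\E[g(H)\,Y].
\]
Taking $Y=1$ gives moments of $H$. Taking $Y$ to be an outcome gives the cross moments needed for its least squares regression on functions of $H$.

\subsection{A Model with Unknown Measurement Laws}

Fix $\gamma>0$, integers $A\ge\gamma$ and $s\ge2A+14$, and a constant $L$. Write $\mu(h)=\E[W_1\mid H=h]$ and $y(h)=\E[Y\mid H=h]$.

\begin{assumption}\label{as:smooth}
We have $H\in[-1,1]$ and $W_1\in\cJ$. The quantities $\|q\|_{S^s((-1,1)\times\R)}$, $\|f\|_{C^s[-1,1]}$, $\|y\|_{C^s[-1,1]}$ and $\E[Y^2\mid H]$ are at most $L$. For $|h|\le1$ and $m\in\cJ$,
\[
f(h)\ge1/L,\qquad\mu'(h)\ge1/L,\qquad\cL(h,m)-\cL(h,h)\ge(m-h)^2/L .
\]
\end{assumption}

For $i=2,3$, fix a separable reproducing kernel Hilbert space $\cF_i$ of measurable functions of $W_i$ that contains the constants, and let $k_i$ be its kernel. Fix also a probability measure $\lambda$ on the sample space of $W_2$.

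\begin{assumption}\label{as:weights}
For $i=2,3$, we have $\E[k_i(W_i,W_i)\mid H]\le L$, and there is a linear map $\Omega_i:C^A[-1,1]\to\cF_i$ of norm at most $L$ such that
\[
\Omega_i1=1,\qquad\E[(\Omega_i\phi)(W_i)\mid H]=\phi(H).
\]
In addition, $\|\Omega_2\phi\|_{L^2(\lambda)}\le L\|\phi\|_\gamma$, and the law of $W_2$ has density at most $L$ with respect to $\lambda$.
\end{assumption}

Assumption~\ref{as:weights} is a quantitative completeness condition. The maps $\Omega_i$ play the role of the weights of \citet{guoa} and the bridge functions of \citet{miao}. They are not assumed known.

Let $\cP(L)$ be the set of laws satisfying Assumptions~\ref{as:ci}--\ref{as:weights}. Constants in the upper bounds below are uniform over $\cP(L)$.

\subsection{Construction of the Estimator}

Let $\cF_1=S^1(\cJ)$, whose kernel $k_1$ is bounded. Let $d(P,P')$ be the supremum of $|\E_PF-\E_{P'}F|$ over $F(W_1,W_2,W_3)$ in the unit ball of $\cF_1\otimes\cF_2\otimes\cF_3$. This is a maximum mean discrepancy \citep{gretton} between observed-data laws. Fix a countable $d$-dense subset of $\cP(L)$, and a map $\Omega_2$ for each of its members.

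Split the sample in half. Let $\hat P$ be the first member of this subset whose distance to the empirical law of the first half is within $1/n$ of the infimum. Hats denote objects belonging to $\hat P$. Put $\hat\Gamma(h)=\partial_m^2\hat\cL(h,m)|_{m=h}$, which is at least $2/L$.

Let $\rho_{0,n}$ be the part of $\rho_0$ with frequencies $\br t\le t_n=n^{1/(2s+2\gamma)}$. The function $\rho_n=\rho-\rho_0+\rho_{0,n}$ is smooth. Define
\begin{equation}\label{eq:est}
\hat\phi_w(h)=g(h)+\frac{g'(h)}{\hat\Gamma(h)}\,\rho_n(w-h),\qquad
\hat\psi=\mathbb P_n^{(2)}\Big[Y\,(\hat\Omega_2\hat\phi_{W_1})(W_2)\Big],
\end{equation}
where $\mathbb P_n^{(2)}$ averages over the second half. The second term of $\hat\phi_w$ is a Newton correction for the error in the labels of $\hat P$.

The next lemma controls the effect of using estimated weights. It compares two laws through the auxiliary label $U=\mu(H)$.

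\begin{lemma}\label{lem:transfer}
Let $N=2A+3$. For all $P,\hat P\in\cP(L)$ and $G\in C^N(\R^2)$,
\[
\Big|\E_P\big[\{\hat\Omega_2\,G(\hat\mu(\cdot),U)\}(W_2)\big]-\E_P\,G(U,U)\Big|\lesssim d(P,\hat P)\,\|G\|_{C^N}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:transfer}. In the bias of $\hat\psi$, the rough function $\rho_n(W_1-h)$ enters only after it has been averaged over $W_1$. This average is smooth uniformly in $n$, so by Lemma~\ref{lem:transfer} the unknown measurement laws contribute an error of order only $n^{-1/2}$.

\begin{thm}\label{thm:upper}
For every loss, the estimator~\eqref{eq:est} satisfies
\[
\sup_{P\in\cP(L)}\E_P\{\hat\psi-\psi(P)\}^2\lesssim R_n(s,\gamma)^2 .
\]
\end{thm}

Appendix~\ref{app:upper} gives the proof.

\subsection{The Minimax Rate}

\begin{thm}\label{thm:minimax}
Let $\ell$ be any loss. Suppose some $\cP(L_0)$ contains a regular law for which $g'y$ is not identically zero and the proxies are $\gamma$-smoothing along every $\xi\in C_c^\infty(-1,1)$. Then, for all sufficiently large $L$,
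\[
\inf_{\hat\psi}\sup_{P\in\cP(L)}\big[\E_P\{\hat\psi-\psi(P)\}^2\big]^{1/2}\asymp R_n(s,\gamma).
\]
In particular, the minimax rate is $n^{-1/2}$ if and only if the score $\ell'$ is locally in $S^\gamma$.
\end{thm}

The following example shows that the hypothesis can be met for every $\gamma>0$.

\begin{example}\label{ex:class}
Let $H$ be uniform on $[-1,1]$, and let $W_i=H+e_i$ with independent errors. Let $e_1$ have a density $q_*\in C_c^\infty(\R)$ that is positive on $[-2-3\eta,2+3\eta]$ and for which $m\mapsto\br{\ell(\cdot-m),q_*}$ has a unique, nondegenerate minimum at zero. Such a density exists for each loss in Example~\ref{ex:losses}. Take $\cJ$ to contain the support of $W_1$.

Let $e_2$ and $e_3$ have characteristic functions $\br t^{-\gamma}$ and $\br t^{-\gamma'}$, where $\gamma'=\max(\gamma,1)$. For $\gamma=2$ these are Laplace errors. Take $\cF_2=\cF_3=\R\oplus S^1(\R)$, $A=\lceil\gamma'\rceil+1$, and $\lambda$ the Cauchy law. Then the hypothesis of Theorem~\ref{thm:minimax} holds for $Y=1$ or $Y=W_3$ and any $g$ that is nonconstant on $[-1,1]$.
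\end{example}

Theorem~\ref{thm:minimax} and Example~\ref{ex:class} are established in Appendix~\ref{app:minimax}. The example supplies one law in $\cP(L)$. The class itself imposes no additive structure.

For the nonsmooth losses in Example~\ref{ex:losses}, the score has finitely many homogeneous singularities of some degree $\kappa$. Thus $\int_{x\le|t|\le2x}|\tilde\rho_0|^2\asymp x^{-2\kappa-1}$ for large $x$. Summing~\eqref{eq:rate} over dyadic intervals gives
\[
R_n\asymp\begin{cases}
n^{-1/2},&\gamma<\kappa+\frac12,\\
(n^{-1}\log n)^{1/2},&\gamma=\kappa+\frac12,\\
n^{-(2s+2\kappa+1)/(4s+4\gamma)},&\gamma>\kappa+\frac12.
\end{cases}
\]
Table~\ref{tab:rates} lists the main cases.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Center of $W_1$ given $H$ & $\kappa$ & Rate is $n^{-1/2}$ & Rate when $\gamma>\kappa+\frac12$\\
\hline
Mean, or any smooth loss & & always & \\
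$L^p$ center, $p$ not an even integer & $p-1$ & iff $\gamma<p-\frac12$ & $n^{-(2s+2p-1)/(4s+4\gamma)}$\\
Huber center, or expectile with $\tau\ne\frac12$ & $1$ & iff $\gamma<\frac32$ & $n^{-(2s+3)/(4s+4\gamma)}$\\
Median or other quantile & $0$ & iff $\gamma<\frac12$ & $n^{-(2s+1)/(4s+4\gamma)}$\\
Mode & $-2$ & never & $n^{-(2s-3)/(4s+4\gamma)}$\\
\hline
\end{tabular}
\caption{Minimax rates for $\E[g(H)Y]$ given by Theorem~\ref{thm:minimax}.}\label{tab:rates}
\end{table}

\begin{remark}
The lower bounds hold for all $s\ge3$. The requirement $s\ge2A+14$ in the upper bound has not been optimized, and we do not determine the rate below it. Nor do we give a matching upper bound for the infinitely smoothing proxies of Corollary~\ref{cor:smooth}. The first stage of~\eqref{eq:est} is an infinite-dimensional optimization, and we make no claim about its computational cost.
\end{remark}

\section{Conclusion}

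For a continuous latent variable, the condition that fixes the labels also sets the attainable rate of estimation. In the model of Section~\ref{sec:est}, parametric rates are possible exactly when the score of the centering loss has as many derivatives as are lost in inverting the other proxies. The median already fails this requirement for Laplace errors, and the mode always fails it. Confidence intervals of width $O(n^{-1/2})$ for label-sensitive targets then cannot be uniformly valid, even when the outcome model is parametric. Limit distributions and adaptive confidence intervals at the rate $R_n$ remain to be developed.

\newpage
\appendix

\section{Appendix A}\label{app:relabel}

We construct the alternatives used in both lower bounds. Fix a regular law $P_0$ and a neighborhood $\cN$. Let $P_V$ be the law of $V$, and let $p_0(w\mid v)=\E_0[q(w\mid H)\mid V=v]$. For small $\epsilon$, put
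\[
T(h)=h+\epsilon\xi(h),\qquad\beta_\epsilon(h)=\int_0^1\partial_m^2\cL\big(h,h+t\epsilon\xi(h)\big)\,dt .
\]
Since $\partial_m\cL(h,h)=0$, we have $\partial_m\cL(h,T(h))=\epsilon\xi(h)\beta_\epsilon(h)$. Each derivative of $\beta_\epsilon$ is bounded on $[-1,1]$ uniformly in $\epsilon$.

\begin{lemma}\label{lem:relabel}
There is $c_0>0$ with the following property. Let $b\in S^s$ be supported in $(-2\eta,2\eta)$, with $\int b=0$ and $\br{\rho,b}\neq0$. Put $\theta=\epsilon/\br{\rho,b}$, and suppose $|\epsilon|+|\theta|\,\|b\|_s\le c_0$. Then
\[
q_\epsilon(w\mid h)=q(w\mid h)+\theta\,\xi(h)\beta_\epsilon(h)\,b(w-T(h))
\]
defines a law $P_\epsilon\in\cN$ with step $\epsilon$. Its observed-data density with respect to $dw\otimes P_V$ is $p_0+\theta D_\epsilon$, where
\[
D_\epsilon(w,v)=\E_0\big[\xi(H)\beta_\epsilon(H)\,b(w-T(H))\mid V=v\big].
\]
Its $\chi^2$-divergence from the observed-data law of $P_0$ is at most $C\theta^2\|D_\epsilon\|^2_{L^2(dw\otimes P_V)}$, with $C$ independent of $b$.
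\end{lemma}

\begin{proof}
The perturbation integrates to zero in $w$. For small $c_0$ it is supported in $|w|\le1+3\eta$, where $q\ge c$. Its supremum norm and its $S^s$ norm are $O(|\theta|\|b\|_s)$. Hence $q_\epsilon$ is a conditional density within distance $r$ of $q$.

Let $\cL_\epsilon$ be the expected loss under $q_\epsilon$. Then
\[
\partial_m\cL_\epsilon(h,T(h))=\epsilon\xi\beta_\epsilon-\theta\xi\beta_\epsilon\br{\rho,b}=0 .
\]
By Taylor's formula, for $m\in\cJ$,
\begin{equation}\label{eq:growth}
\cL_\epsilon(h,m)-\cL_\epsilon(h,T(h))=(m-T(h))^2\int_0^1(1-t)\,\partial_m^2\cL_\epsilon\big(h,T(h)+t(m-T(h))\big)\,dt .
\end{equation}
At $\epsilon=0$ the integral is at least $c$, by regularity. By~\eqref{eq:loss} and the smoothness of $\cL$, it differs from its value at $\epsilon=0$ by $O(|\epsilon|+|\theta|\|b\|_3)$. It is therefore at least $c/2$ for small $c_0$. Thus $M\{q_\epsilon(\cdot\mid h)\}=T(h)$ and $P_\epsilon\in\cN$.

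The formula for the observed-data density follows by integrating over the latent variable. Finally, $p_0\ge c$ on the support of $D_\epsilon$, which gives the $\chi^2$ bound.
\end{proof}

\section{Appendix B}\label{app:zero}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Choose an odd $b_*\in C_c^\infty(-\eta,\eta)$ with $b_*'(0)\ne0$ and $\int_0^\infty b_*\ne0$. For $\delta\in(0,1]$, put $b_\delta=\delta^{-1}b_*(\cdot/\delta)$. For a quantile, $\br{\rho,b_\delta}=\int_0^\infty b_*$. For the mode, $\br{\rho,b_\delta}=\delta^{-2}b_*'(0)$. In both cases $|\br{\rho,b_\delta}|$ is bounded away from zero.

Fix $\delta$ and apply Lemma~\ref{lem:relabel} with $b=b_\delta$, for all small $\epsilon$. A change of variables gives $D_\epsilon(\cdot,v)=b_\delta*z_\epsilon(\cdot,v)$, where
\[
z_\epsilon(\cdot,v)=\big\{\xi\beta_\epsilon\,p(\cdot\mid v)/T'\big\}\circ T^{-1}.
\]
By hypothesis, $\iint p(h\mid v)^2\,dh\,dP_V(v)=\E_0\,p(H\mid V)<\infty$. As $\epsilon\to0$, $T$ tends to the identity in $C^1$ and $\beta_\epsilon\to\beta_0$ uniformly. Hence $z_\epsilon\to z_0$ and $D_\epsilon\to D_0$ in $L^2(dw\otimes P_V)$. The path is therefore differentiable, with score $D_0/(\br{\rho,b_\delta}p_0)$.

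By Plancherel's theorem, its Fisher information satisfies
\[
I_\delta\lesssim\iint|\tilde b_*(\delta t)|^2\,|\tilde z_0(t,v)|^2\,dt\,dP_V(v),
\]
with a constant independent of $\delta$. The function $z_0$ does not depend on $\delta$. The function $\tilde b_*$ is bounded, continuous, and zero at the origin. Dominated convergence gives $I_\delta\to0$.

The derivative of $\psi$ along each of these paths is $\dot\psi$. An influence function $\varphi$ would satisfy $\dot\psi^2\le I_\delta\,\E_0\varphi^2$ for all $\delta$, which is impossible. This proves (i).

For (ii), take $\epsilon=3K/(|\dot\psi|\sqrt n)$. For large $n$ the two targets differ by at least $2K/\sqrt n$. Also, $n$ times the $\chi^2$-divergence tends to $9K^2I_\delta/\dot\psi^2$. Choose $\delta$ so that this limit is below $1/2$, and apply~\eqref{eq:lecam}.
\end{proof}

\section{Appendix C}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
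We first find, for large $n$, a function $b$ supported in $(-2\eta,2\eta)$ such that
\begin{equation}\label{eq:b}
\int b=0,\qquad\|b\|_s\lesssim1,\qquad\|b\|_{-\gamma}\lesssim n^{-1/2},\qquad\br{\rho,b}\asymp R_n .
\end{equation}
Suppose $\rho_0\in S^\gamma$, so that $R_n\asymp n^{-1/2}$. Since $\rho$ is not constant on $(-\eta,\eta)$, there is $b_*\in C_c^\infty(-\eta,\eta)$ with $\int b_*=0$ and $\br{\rho,b_*}=1$. Take $b=n^{-1/2}b_*$.

Suppose instead that $\rho_0\notin S^\gamma$. Let $a_n(t)$ be the minimum appearing in~\eqref{eq:rate}, and let $B_n^2=\int|\tilde\rho_0|^2a_n$. By~\eqref{eq:limit}, $\sqrt nB_n\to\infty$ and $B_n\asymp R_n$. Define a real function $b_0$ by $\tilde b_0=\tilde\rho_0a_n/B_n$. The two upper bounds defining $a_n$ give $\|b_0\|_s\le1$ and $\|b_0\|_{-\gamma}\le n^{-1/2}$. Moreover,
\[
\br{\rho,\chi b_0}=\br{\rho_0,b_0}=B_n,\qquad\Big|\int\chi b_0\Big|\le\|\chi\|_\gamma\,n^{-1/2}.
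\]
Hence $b=\chi b_0-\chi\cdot(\int\chi b_0)/(\int\chi)$ satisfies~\eqref{eq:b}.

Apply Lemma~\ref{lem:relabel} with a small constant $\theta>0$, so that $\epsilon=\theta\br{\rho,b}\to0$. Let $\E_0\varphi(V)^2\le1$, and put $F(h)=\xi(h)f(h)\E_0[\varphi(V)\mid H=h]$. Extend $\beta_\epsilon$ to $\R$ with uniformly bounded $C^{\lceil\gamma\rceil}$ norm. For every $w$,
\[
\big|\E_0[D_\epsilon(w,V)\varphi(V)]\big|=\Big|\int\big\{(F\beta_\epsilon/T')\circ T^{-1}\big\}(x)\,b(w-x)\,dx\Big|\lesssim\|F\|_\gamma\|b\|_{-\gamma}\lesssim n^{-1/2}.
\]
Take the supremum over $\varphi$, square, and integrate over $|w|\le1+3\eta$. The $\chi^2$-divergence is then at most $C\theta^2/n$, which is below $1/(2n)$ for small $\theta$. The targets differ by $|\dot\psi\epsilon|(1+o(1))\asymp R_n$. Now apply~\eqref{eq:lecam}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Since $\rho_0$ is not smooth, $\rho_0\notin S^{\gamma_0}$ for some $\gamma_0$. Choose $\gamma$ with $2a(s+\gamma)>s+\gamma_0$, and let $t_n=n^{1/(2s+2\gamma)}$. If $R_n(s,\gamma)=O(n^{-a})$, then
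\[
\int_{\br t>t_n}|\tilde\rho_0(t)|^2\br t^{-2s}dt\lesssim t_n^{-4a(s+\gamma)} .
\]
Summing over dyadic intervals would give $\rho_0\in S^{\gamma_0}$. Therefore $\limsup_nn^aR_n(s,\gamma)=\infty$, and the claim follows from Theorem~\ref{thm:lower}.
\end{proof}

\section{Appendix D}\label{app:transfer}

We record some consequences of Assumption~\ref{as:smooth}. By Sobolev embedding, $q\in C^{s-2}$, the functions $\mu$ and $\mu^{-1}$ are in $C^{s-1}$, and
\begin{equation}\label{eq:trace}
\sup_h\|\partial_h^jq(\cdot\mid h)\|_{s-1-j}\lesssim1\qquad(0\le j\le s-1).
\end{equation}
Together with~\eqref{eq:loss}, this gives $\cL\in C^{s-2}$. All these norms are bounded uniformly over $\cP(L)$. The range $I\subset\cJ$ of $\mu$ is an interval of length at least $2/L$.

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $\Lambda(G)=\E_P[\{\hat\Omega_2G(\hat\mu(\cdot),U)\}(W_2)]$. This functional is linear, and $|\Lambda(G)|\lesssim\sup_{u\in\cJ}\|G(\cdot,u)\|_{C^A(\cJ)}$. Since $\hat\Omega_21=1$, we have $\Lambda(G)=\E_PG(U,U)$ whenever $G(u',u)$ does not depend on $u'$.

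Next let $\phi,\zeta\in C^A$, and consider the following function of the observed data:
\[
F=\Big[\{\hat\Omega_2(\hat\mu\cdot\phi\circ\hat\mu)\}(W_2)-W_1\{\hat\Omega_2(\phi\circ\hat\mu)\}(W_2)\Big]\,\{\Omega_3(\zeta\circ\mu)\}(W_3).
\]
Here $\hat\Omega_2$ belongs to $\hat P$, while $\Omega_3$ belongs to $P$. Under $\hat P$, conditionally on $H$, the bracket has mean zero and is independent of $W_3$. Hence $\E_{\hat P}F=0$.

Under $P$, conditioning on $(H,W_2)$ replaces $W_1$ by $U$ and the last factor by $\zeta(U)$. Hence $\E_PF=\Lambda\{(u'-u)\phi(u')\zeta(u)\}$. Assumption~\ref{as:weights} bounds the norm of $F$ in $\cF_1\otimes\cF_2\otimes\cF_3$, so
\begin{equation}\label{eq:key}
\big|\Lambda\{(u'-u)\phi(u')\zeta(u)\}\big|\lesssim d(P,\hat P)\,\|\phi\|_{C^A}\|\zeta\|_{C^A}.
\end{equation}

For general $G$, write
\[
G(u',u)=G(u,u)+(u'-u)G_1(u',u),\qquad G_1(u',u)=\int_0^1\partial_1G(u+t(u'-u),u)\,dt .
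\]
Then $\|G_1\|_{C^{2A+2}}\lesssim\|G\|_{C^N}$. Multiply $G_1$ by a fixed cutoff equal to one on $\cJ^2$, and expand the product in a Fourier series on a larger square. By Parseval's identity and the Cauchy--Schwarz inequality, the coefficients satisfy
\[
\sum_{j,k}|c_{jk}|\br j^A\br k^A\lesssim\|G\|_{C^N}.
\]
Applying~\eqref{eq:key} term by term completes the proof.
\end{proof}

\section{Appendix E}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\Delta=d(\hat P,P)+n^{-1/2}$. The distance from $P$ to the empirical law is the norm of a centered average of independent Hilbert space elements. Their second moment is at most $\E\prod_ik_i(W_i,W_i)\lesssim1$. By the definition of $\hat P$, the distance $d(\hat P,P)$ is at most twice this distance plus $1/n$. Hence
\begin{equation}\label{eq:Delta}
\E\Delta^2\lesssim1/n .
\end{equation}
From now on we condition on the first half of the sample. By the choice of $t_n$,
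\begin{equation}\label{eq:split}
R_n^2=n^{-1}\big(1+\|\rho_{0,n}\|_\gamma^2\big)+\|\rho_n-\rho\|_{-s}^2 .
\end{equation}

\emph{Step 1: variance.}
The function $g'/\hat\Gamma$ is bounded in $C^{s-4}$, and $\rho-\rho_0$ is smooth. Hence $\|\hat\phi_w\|_\gamma\lesssim1+\|\rho_{0,n}\|_\gamma$ for $w\in\cJ$. Conditional independence and the bounds on $\E[Y^2\mid H]$, on $q$, and on the density of $W_2$ give
\[
\E\big[Y^2(\hat\Omega_2\hat\phi_{W_1})(W_2)^2\big]\lesssim\int_\cJ\|\hat\Omega_2\hat\phi_w\|^2_{L^2(\lambda)}\,dw\lesssim1+\|\rho_{0,n}\|_\gamma^2 .
\]
By~\eqref{eq:split}, the conditional variance of $\hat\psi$ is $O(R_n^2)$.

\emph{Step 2: removing the estimated weights.}
Define
\[
Q(h,m)=\br{\rho(\cdot-m),q(\cdot\mid h)}=-\partial_m\cL(h,m),
\]
and define $Q_n$ in the same way from $\rho_n$. The functions $\rho_n$ are locally bounded in $S^{-2}$, uniformly in $n$. By~\eqref{eq:trace}, $Q_n$ is therefore bounded in $C^{s-3}$, uniformly in $n$.

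For $u'\in\hat I$ and $u\in I$, write $\hat h=\hat\mu^{-1}(u')$ and $h=\mu^{-1}(u)$, and set
\[
G(u',u)=y(h)\int\hat\phi_w(\hat h)\,q(w\mid h)\,dw=y(h)\Big\{g(\hat h)+\frac{g'(\hat h)}{\hat\Gamma(\hat h)}\,Q_n(h,\hat h)\Big\}.
\]
Since $N\le s-4$, the function $G$ is bounded in $C^N$ on the rectangle $\hat I\times I$. Extend it to $\R^2$ with bounded $C^N$ norm. By conditional independence and the linearity and continuity of $\hat\Omega_2$, the conditional mean of $\hat\psi$ is $\Lambda(G)$, with $\Lambda$ as in Appendix~\ref{app:transfer}. By Lemma~\ref{lem:transfer}, the conditional bias equals
\begin{equation}\label{eq:bias}
\E\,Z(U)+O(\Delta),\qquad Z(u)=G(u,u)-(yg)(\mu^{-1}(u)).
\end{equation}
The function $Z$ is bounded and Lipschitz on $I$, with uniform constants. It remains to show that $|\E Z(U)|\lesssim\Delta+R_n$. Since $Z$ is bounded, we may assume that $\Delta$ is below a small constant.

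\emph{Step 3: accuracy of the pilot law.}
Put $\sigma=s-2$ and $\delta=\Delta^{1/(\sigma+N+3)}$. The condition $s\ge2A+14$ says that $\sigma\ge N+9$, so $\delta^{\sigma-3}\le\Delta^{1/2}$.

Let $\nu(u)$ and $p(u,w)$ be the densities of $U$ and $(U,W_1)$ under $P$. They are bounded in $C^\sigma$ on $I$ and $I\times\R$, and $\nu$ is bounded below on $I$. The same holds on $\hat I$ for the densities $\hat\nu$ and $\hat p$ of $\hat\mu(H)$ and $(\hat\mu(H),W_1)$ under $\hat P$. We claim that
\begin{equation}\label{eq:weak}
\Big|\iint\phi(u)e(w)\,(\hat p-p)(u,w)\,du\,dw\Big|\lesssim\Delta\,\|\phi\|_{C^N}\|e\|_{C^1}.
\end{equation}
Indeed, the integral against $\hat p$ equals $\E_{\hat P}[e(W_1)\{\hat\Omega_2(\phi\circ\hat\mu)\}(W_2)]$. Replacing $\E_{\hat P}$ by $\E_P$ changes it by at most the stated order. The result is $\Lambda\{\phi(u')\bar e(u)\}$, where $\bar e(u)=\E_P[e(W_1)\mid U=u]$ has an extension with $C^N$ norm $O(\|e\|_\infty)$. Lemma~\ref{lem:transfer} now gives~\eqref{eq:weak}.

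We first compare the supports, using $e=1$. Let $a$ and $\hat a$ be the left endpoints of $I$ and $\hat I$, and suppose $a\le\hat a$. The other cases are symmetric. If $\hat a-a\ge\delta$, a nonnegative bump $\phi$ supported in $[a,a+\delta]$ gives $\delta\lesssim\Delta\delta^{-N}=\delta^{\sigma+3}$. This is impossible for small $\delta$, so $\hat a-a<\delta$.

Now take a smooth $\phi_*$ that equals one on $(-\infty,0]$, vanishes on $[1,\infty)$, and satisfies $\int_0^1x^j\phi_*(x)\,dx=0$ for $0\le j<\sigma$. Put $\phi(u)=\phi_*((u-\hat a)/\delta)$. Taylor expansion of $\nu-\hat\nu$ on $[\hat a,\hat a+\delta]$ gives
\[
\int\phi\,(\nu-\hat\nu)=\int_a^{\hat a}\nu+O(\delta^{\sigma+1}).
\]
By~\eqref{eq:weak}, $\hat a-a\lesssim\delta^{\sigma+1}$. Thus corresponding endpoints of $I$ and $\hat I$ differ by $O(\Delta^{1/2})$.

Next fix $u\in I\cap\hat I$ and $w\in\R$. In~\eqref{eq:weak}, take $\phi$ and $e$ to be smooth kernels of order $\sigma$ and bandwidth $\delta$ at $u$ and $w$. Choose $\phi$ one-sided, with support in $I\cap\hat I$. This gives
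\[
|\hat p-p|(u,w)\lesssim\delta^\sigma+\Delta\delta^{-N-3}\lesssim\delta^\sigma .
\]
Integrating in $w$ gives the same bound for $|\hat\nu-\nu|(u)$. Interpolating with the $C^\sigma$ bound shows that the first three $w$-derivatives of $\hat p-p$ are $O(\delta^{\sigma-3})$. Dividing by the marginal densities, we conclude that
\begin{equation}\label{eq:pilot}
\|\hat q(\cdot\mid\hat h)-q(\cdot\mid h)\|_{C^3}\lesssim\Delta^{1/2},\qquad h=\mu^{-1}(u),\quad\hat h=\hat\mu^{-1}(u),\quad u\in I\cap\hat I .
\end{equation}

\emph{Step 4: the Newton correction.}
Keep $u,h,\hat h$ as in~\eqref{eq:pilot}. By~\eqref{eq:loss}, the function $\omega(m)=\cL(h,m)-\hat\cL(\hat h,m)$ has $C^2$ norm $O(\Delta^{1/2})$. Adding the quadratic growth conditions for $P$ and $\hat P$ gives
\[
2(\hat h-h)^2/L\le\omega(\hat h)-\omega(h)\lesssim\Delta^{1/2}|\hat h-h| .
\]
Hence $|\hat h-h|\lesssim\Delta^{1/2}$. With $\Gamma(h)=\partial_m^2\cL(h,h)$, it follows that
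\[
\hat\Gamma(\hat h)=\Gamma(h)+O(\Delta^{1/2}),\qquad Q(h,\hat h)=-\Gamma(h)(\hat h-h)+O(\Delta).
\]
Consequently,
\[
g(\hat h)+\frac{g'(\hat h)}{\hat\Gamma(\hat h)}\,Q(h,\hat h)=g(\hat h)-g'(\hat h)(\hat h-h)+O(\Delta)=g(h)+O(\Delta),
\]
and therefore
\begin{equation}\label{eq:Z}
|Z(u)|\lesssim\Delta+|Q_n-Q|(h,\hat h)\qquad(u\in I\cap\hat I).
\end{equation}

For almost every $h$, the last term is at most $\|\rho_n-\rho\|_{-s}\,\|q(\cdot\mid h)\|_s$. By~\eqref{eq:split} and Assumption~\ref{as:smooth},
\[
\E\big[|Z(U)|\,\mathbb I\{U\in\hat I\}\big]\lesssim\Delta+R_n .
\]
For every $h$, by~\eqref{eq:trace}, the same term is bounded by a constant times
\[
\|\rho_n-\rho\|_{1-s}\le t_n^{3-s}\|\rho_0\|_{-2}\lesssim n^{-1/4}\le\Delta^{1/2},
\]
where we used $s\ge\gamma+6$. So $|Z|\lesssim\Delta^{1/2}$ on $I\cap\hat I$. By the Lipschitz property and Step~3, the same bound holds on all of $I$. Since $P(U\notin\hat I)\lesssim\Delta^{1/2}$, the event $U\notin\hat I$ contributes $O(\Delta)$ to $\E|Z(U)|$.

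The conditional bias~\eqref{eq:bias} is thus $O(\Delta+R_n)$. Step~1 and~\eqref{eq:Delta} complete the proof.
\end{proof}

\section{Appendix F}\label{app:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, let $P_0\in\cP(L_0)$ be the given law. Choose $\xi\in C_c^\infty(-1,1)$ with $\dot\psi=\int g'y\,\xi f\ne0$. It suffices to check that the alternatives $P_\epsilon$ of Appendix~\ref{app:lower} lie in $\cP(L)$ for some $L$ independent of $n$.

The map $T$ is a diffeomorphism of $[-1,1]$ that tends to the identity in every $C^k$ norm. Under $P_\epsilon$, the objects $f$, $y$, $q$, $\mu$ and $\Omega_i$ become
\[
(f/T')\circ T^{-1},\qquad y\circ T^{-1},\qquad q_\epsilon(w\mid T^{-1}(\cdot)),\qquad\Big(\mu+\theta\xi\beta_\epsilon\int xb(x)\,dx\Big)\circ T^{-1},\qquad\phi\mapsto\Omega_i(\phi\circ T).
\]
The proxy $W_1$ remains in $\cJ$. For small $\theta$ and large $n$, these expressions and~\eqref{eq:growth} give Assumption~\ref{as:smooth} with uniform constants. The law of $V$ is unchanged and its conditional laws are only relabeled, so Assumption~\ref{as:weights} also holds with uniform constants. This proves the lower bound. The last assertion of the theorem follows from~\eqref{eq:limit}.
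\end{proof}

\begin{proof}[Verification of Example~\ref{ex:class}]
Regularity and Assumptions~\ref{as:ci}--\ref{as:smooth} follow from the choice of $q_*$ and the compactness of $\cJ$.

Let $\mathcal E$ be an extension operator that is bounded from $S^a(-1,1)$ to $S^a(\R)$ for all $0\le a\le A$. Let $\bar\phi$ be the average of $\phi$ over $[-1,1]$, and let $\br D^\gamma$ be the Fourier multiplier $\br t^\gamma$. Put
\[
\Omega_2\phi=\bar\phi+\br D^\gamma\mathcal E(\phi-\bar\phi),
\]
and define $\Omega_3$ in the same way with $\gamma'$. Averaging over $e_i$ inverts the multiplier, so $\E[(\Omega_i\phi)(W_i)\mid H]=\phi(H)$. The norm bounds hold because $A\ge\gamma'+1$ and $\lambda$ has a bounded density. The kernels $k_i$ are bounded. The density of $W_2$ is bounded and has exponential tails, so its ratio to the Cauchy density is bounded. This verifies Assumption~\ref{as:weights}.

It remains to check that the proxies are $\gamma$-smoothing. The density $\pi_i$ of $e_i$, for $i=2,3$, is a Bessel kernel. It is positive, even, and decreasing on $(0,\infty)$, and it satisfies $|\pi_i^{(j)}(x)|\le C_j\pi_i(x)$ for $|x|\ge1$. Put $\bar\pi_i=\min\{\pi_i,\pi_i(1)\}$. Then $\pi_i(w-h)\gtrsim\bar\pi_i(w)$ for $|h|\le1$. Hence
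\[
\|\varphi\|_{L^2(\bar\pi_2\otimes\bar\pi_3)}\lesssim\|\varphi\|_{L^2(P_V)}.
\]
Convolution with $\pi_2$ maps $L^2(\bar\pi_2)$ boundedly into $S^\gamma(-1,1)$. For the part of a function supported in $[-3,3]$, this follows from the Fourier multiplier. For the remainder, it follows by differentiating under the integral and using the Cauchy--Schwarz inequality. The same holds for $\pi_3$ with $\gamma'$. Taking tensor products, the function
\[
(h_2,h_3)\mapsto\E\,\varphi(h_2+e_2,h_3+e_3)
\]
has norm $O(\|\varphi\|_{L^2(P_V)})$ in $S^\gamma(-1,1)\otimes S^{\gamma'}(-1,1)$.

Finally, since $\gamma'\ge\gamma$ and $\gamma'>1/2$,
\[
\int\br{t-x}^{-2\gamma}\br x^{-2\gamma'}dx\lesssim\br t^{-2\gamma}.
\]
By the Cauchy--Schwarz inequality in Fourier variables, restriction to the diagonal is therefore bounded from $S^\gamma\otimes S^{\gamma'}$ to $S^\gamma$. Thus $h\mapsto\E[\varphi(V)\mid H=h]$ has norm $O(\|\varphi\|_{L^2(P_V)})$ in $S^\gamma(-1,1)$. Multiplying by $\xi f\in C_c^\infty(-1,1)$ gives the required bound.
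\end{proof}

\end{document}
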